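# The Order of Best Constrained Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $k\ge2$, and let $F$ satisfy sign conditions on some of its derivatives of order at most $k$, each on an arbitrary measurable set. Let $\sigma$ minimize $\int|u^{(k)}|^2$ among the functions that satisfy the same conditions and interpolate $F$ on a mesh of size $h$, with Hermite data at the two ends. We prove that

$$\|F-\sigma\|_\infty\le c_k\,h^r\|F^{(r)}\|_\infty$$

for every integer $r$ with $\lfloor 3k/2\rfloor\le r\le 2k$, where $c_k$ depends on neither the mesh nor the constraints. In particular, the best positive, monotone, and convex cubic interpolants are accurate to fourth order. The range of $r$ is exact: for $k\le r<\lfloor 3k/2\rfloor$ no such constant exists. In the same range we treat free ends, and infinitely many interpolation conditions when $F^{(k)}\in L_2(\mathbf R)$.

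*AMS classification:* Primary 41A29; Secondary 41A05, 41A15, 41A25.

*Key words and phrases:* Best constrained interpolation, Data cone, Order of convergence, Cardinal splines.

## 1. Introduction

Shape-preserving interpolation asks for a function that fits given data and shares their positivity, monotonicity, or convexity. One such function is usually singled out by minimizing a Hilbert seminorm. On an interval this leads to the problem

$$\inf\Big\{\int_a^b|u^{(k)}|^2\ \Big|\ u\in C\cap V\Big\},\tag{1.1}$$

where the cone $C$ expresses the shape and the flat $V$ expresses the data. Chui, Deutsch, and Ward [2], continuing work of Micchelli, Smith, Swetits, and Ward [9], characterized the solutions of such problems by means of the property CHIP and the data cone. They also took up the case of infinitely many interpolation conditions. The convex, positive, and monotone cubic problems are studied in detail in [6], [11], and [1]. For recent work with a uniform norm in place of the integral, see [7].

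A characterization does not tell us whether the criterion (1.1) is a good one. Suppose that the data are sampled from a function $F\in C$ on a mesh of size $h$, with derivative data at the ends. Without constraints the solution $\sigma$ is the complete spline interpolant of degree $2k-1$, and

$$\|F-\sigma\|_\infty\le c_k\,h^r\|F^{(r)}\|_\infty\tag{1.2}$$

for all meshes and all $k\le r\le2k$. See Hall and Meyer [5] for the cubic case; the general case follows from Shadrin's theorem [13]. The estimates for the constrained problem that we know of, such as those of Utreras [14] for monotone cubic splines, rest on the minimum property in the energy norm. That argument gives $\|(F-\sigma)^{(k)}\|_2=O(h^{r-k})$, and hence only the order $h^{r-1/2}$ in the uniform norm. The full order has been reached by other monotone schemes [4], and uniform estimates for the different problem of constrained least squares are given in [8].

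Here we determine when the constraints cost no accuracy. We allow any collection of sign conditions on $u,u',\dots,u^{(k)}$, each imposed on its own set. For integers $k\ge2$ and $k\le r\le2k$, we show that *the estimate (1.2) holds for all such constraints and all meshes if and only if* $r\ge\lfloor3k/2\rfloor$. Thus the highest order, $h^{2k}$, always survives, while roughly the lower half of the classical scale does not.

The linear theory depends on the exponential decay of the influence of a datum, and no such decay is available here. The data may lie on the boundary of the data cone, where Lagrange multipliers need not exist. Moreover, constraints can act over long distances: already the existence of an interpolant with $u'''\ge0$ is not a local property of the data [3]. In place of decay we prove a maximum principle for a single scalar quantity, the flux of energy along the interval. The use of cutoff functions is borrowed from interior estimates for elliptic problems and Galerkin methods [10]. The new point is that wherever the flux fails to increase at a definite rate, $F$ stays far enough from all the constraints, on some short interval, for a cutoff to be placed there.

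Section 2 supplies a substitute for the Lagrange multipliers, and Section 3 develops the maximum principle. The error bounds, including those for free ends and for infinite interpolation, are proved in Section 4. Section 5 shows that the range of $r$ cannot be enlarged, and Section 6 contains some remarks.

Throughout, $k\ge2$ and $r$ are integers. We write $A\lesssim B$ if $A\le cB$ with $c$ depending only on $k$; the constants $c_0,c_1,\dots$ also depend only on $k$. The Sobolev space of functions with $k$ derivatives in $L_2$ is denoted by $H^k$, and $x_-:=\max\{-x,0\}$. We fix a smooth function $\zeta:\mathbf R\to[0,1]$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac34,\infty)$.

## 2. Approximate Multipliers

**Definition.** A *shape cone* is a set of the form

$$C=\{u\in H^k[a,b]\mid u^{(j)}\ge0\text{ on }T_j^+,\ \ u^{(j)}\le0\text{ on }T_j^-\ \ (j=0,\dots,k)\}.$$

The $T_j^\pm$ are measurable subsets of $[a,b]$, which may be empty and may overlap. For $j=k$ the inequalities are understood almost everywhere.

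Fix $F\in C$ and *sites* $a=t_0<\dots<t_n=b$, and put $h=\max(t_{i}-t_{i-1})$. We consider two flats $V=F+V_0$.

- With *clamped ends*, $V_0$ consists of the $\eta\in H^k$ that vanish at all sites and satisfy $\eta^{(l)}(a)=\eta^{(l)}(b)=0$ for $l<k$.
- With *free ends*, $\eta$ is only required to vanish at the sites. In this case we assume that there are at least $k$ sites.

In both cases $\|\eta^{(k)}\|_2$ is a norm on $V_0$ equivalent to that of $H^k$. Hence (1.1) has a unique solution $\sigma$, which we call the *best interpolant* of $F$.

The next lemma requires neither CHIP nor an interior data point. It is an application of the usual penalty method.

**Lemma 2.1.** *The function $\sigma-F$ is a weak limit in $H^k$ of functions $E\in V_0$ with the following property. There are finite signed measures $\nu_0,\dots,\nu_k$, the last having a density in $L_2$, such that*

$$\int(F+E)^{(k)}\eta^{(k)}\,dt=\sum_{j=0}^k\int\eta^{(j)}\,d\nu_j\qquad(\eta\in V_0),\tag{2.1}$$

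$$-E^{(j)}\,d\nu_j=|E^{(j)}|\,d|\nu_j|\ \ge\ |F^{(j)}|\,d|\nu_j|\qquad(j=0,\dots,k).\tag{2.2}$$

**Proof.** For $j<k$, let $\omega_j^\pm$ be a finite measure consisting of positive masses at the points of a countable dense subset of $T_j^\pm$. Let $\omega_k^\pm$ be Lebesgue measure on $T_k^\pm$. The functional

$$\mathcal P(u)=\sum_{j,\pm}\int\big((\pm u^{(j)})_-\big)^2\,d\omega_j^\pm$$

is convex and continuous on $H^k$, and it vanishes exactly on $C$.

Let $u_\lambda$ minimize $\|u^{(k)}\|_2^2+\lambda\mathcal P(u)$ over $V$. The minimum is at most $\|\sigma^{(k)}\|_2^2$. Therefore the $u_\lambda$ are bounded, and every weak limit point as $\lambda\to\infty$ solves (1.1). Thus $u_\lambda\to\sigma$ weakly.

Put $E=u_\lambda-F$. The Euler equation is (2.1) with $\nu_j=\nu_j^+-\nu_j^-$, where $d\nu_j^\pm=\lambda(\pm u_\lambda^{(j)})_-\,d\omega_j^\pm$. Almost everywhere with respect to $\nu_j^\pm$ we have $\pm u_\lambda^{(j)}<0\le\pm F^{(j)}$. This gives (2.2). ∎

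We shall use two standard inequalities on an interval $I$ of length one. If $E$ has $k$ zeros in $\bar I$, counted with multiplicity, then Rolle's theorem gives

$$\|E^{(l)}\|_{L_\infty(I)}\le\|E^{(k)}\|_{L_2(I)}\qquad(l<k).\tag{2.3}$$

The second is the inequality for intermediate derivatives:

$$\|f^{(l)}\|_{L_\infty(I)}\lesssim\|f\|_{L_\infty(I)}+\|f^{(s)}\|_{L_\infty(I)}\qquad(0\le l\le s\le k).\tag{2.4}$$

**Lemma 2.2.** *Let $1\le s\le k$, and let $B$ be an open interval of length $w$ on which $|F^{(k+s)}|\le1$. Suppose that $\sup_B|F^{(k)}|\ge M\ge w^s$. Then $B$ contains a closed interval $J$, with $|J|\gtrsim w$, on which*

$$|F^{(j)}|\gtrsim Mw^{k-j}\qquad(j=0,\dots,k).$$

**Proof.** By (2.4), rescaled to $B$, we have $|F^{(k+1)}|\lesssim w^{-1}\sup_B|F^{(k)}|$. Hence $|F^{(k)}|\ge M/2$ on a closed subinterval of length $\gtrsim w$.

If $\varphi'$ is continuous and $|\varphi'|\ge A$ on an interval of length $\rho$, then $|\varphi|\ge A\rho/4$ on one of the two outer quarters of that interval. Apply this to $F^{(k-1)},\dots,F$ in turn. ∎

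## 3. The Flux

In this section $r=k+s$, where

$$1\le s\le k,\qquad 2s+1\ge k.\tag{3.1}$$

This is the same as $\lfloor3k/2\rfloor\le r\le2k$. We assume that $[a,b]=[0,N]$ with $N$ an integer, and that $\|F^{(r)}\|_\infty\le1$. The *cells* are the intervals $I_i=[i-1,i)$, $1\le i\le N$, the last one being closed. We assume also that every function in $V_0$ has at least $k$ zeros, counted with multiplicity, in each $\bar I_i$.

Fix $E$ and $\nu_j$ as in Lemma 2.1, and write

$$f=F^{(k)},\qquad e=E^{(k)},\qquad M_i=\sup_{I_i}|f|.$$

Let $m_i=\|f\|_{L_2(I_i)}$ if $M_i<1$, and $m_i=1$ otherwise. We first split $f$, so as to integrate by parts only where it is large.

**Lemma 3.1.** *We can write $f=f_0+f_1$ so that $g:=(-1)^sf_1^{(s)}$ is a bounded function and:*

(1) *$f_0=f$ and $g=0$ on every cell with $M_i<1$;*

(2) *$\|f_0\|_{L_2(I_i)}+\|g\|_{L_2(I_i)}\le c_1m_i$ for every $i$;*

(3) *near each of the points $0$ and $N$, either $f_1=f$ or $f_1=0$.*

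**Proof.** By (2.4) and Taylor's formula, $M_{i\pm1}\le c_0(M_i+1)$ with some $c_0\ge1$. For an integer $i$, put $\chi(i)=1$ if $i$ is an endpoint of a cell on which $\sup|f|>2c_0$, and $\chi(i)=0$ otherwise. On $I_i$ let

$$\chi(t)=\chi(i-1)+\big(\chi(i)-\chi(i-1)\big)\,\zeta(t-i+1).$$

Take $f_1=\chi f$. Then (3) holds.

If $M_i<1$, neither $I_i$ nor a neighbor has supremum above $2c_0$, so $\chi=0$ on $I_i$. If $M_i>2c_0$, then $\chi=1$ on $I_i$, so $f_0=0$ and $|g|\le1$ there. On the remaining cells, (2.4) gives $|f_0|+|g|\lesssim1$. ∎

Integration by parts turns (2.1) into

$$\int(e+f_0)\eta^{(k)}+\int g\,\eta^{(k-s)}-\sum_j\int\eta^{(j)}d\nu_j=b_0(\eta)-b_N(\eta),\tag{3.2}$$

where

$$b_t(\eta)=\sum_{l<s}(-1)^lf_1^{(l)}(t)\,\eta^{(k-1-l)}(t).$$

Introduce a positive measure $D$ and a signed measure $\Lambda$ by

$$dD=e^2\,dt+\sum_j|E^{(j)}|\,d|\nu_j|,\qquad d\Lambda=dD+\big(f_0e+gE^{(k-s)}\big)\,dt,$$

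and put $D_i=D(I_i)$. Our aim is to show that $D_i\lesssim1$. By (2.3) and Lemma 3.1,

$$|\Lambda-D|(I_i)\le c_1m_iD_i^{1/2}.\tag{3.3}$$

**Definition.** The *flux* at the point $i$ is

$$\Phi_i=-b_0(E)+\Lambda(I_1\cup\dots\cup I_i)\qquad(i=0,\dots,N).$$

Taking $\eta=E$ in (3.2) and using (2.2), we find that

$$\Phi_0=-b_0(E),\qquad\Phi_N=-b_N(E).\tag{3.4}$$

Although the flux is defined by an integral over many cells, it can be estimated from one of them.

**Lemma 3.2.** *Let $B\subset I_i$ be an open interval of length $w$, and suppose that $\sup_B|f|\ge M\ge w^s$. Then*

$$|\Phi_{i-1}|+|\Phi_i|\lesssim1+D_i+\frac{D_i^{1/2}}{w^k}\left[\frac{D(B)}M+\int_B\big(|e|+|f_0|+|g|\big)\right].$$

**Proof.** Take $J\subset B$ from Lemma 2.2. Choose a smooth $\theta$, with $0\le\theta\le1$, that equals $1$ to the left of $J$ and $0$ to the right of $J$, and satisfies $|\theta^{(l)}|\lesssim w^{-l}$ for $l\le k$. Then $\theta E\in V_0$. Write

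$$(\theta E)^{(j)}=\theta E^{(j)}+R_j.$$

The function $R_j$ vanishes off $J$ and involves only derivatives of $E$ of order less than $j$. Hence $|R_j|\lesssim w^{-j}D_i^{1/2}$ by (2.3). With $\eta=\theta E$, equation (3.2) reads

$$-b_0(E)+\int\theta\,d\Lambda=\sum_j\int R_j\,d\nu_j-\int(e+f_0)R_k-\int gR_{k-s}.$$

The left side differs from each of $\Phi_{i-1}$ and $\Phi_i$ by at most $|\Lambda|(I_i)\lesssim1+D_i$. On the right side, (2.2) and Lemma 2.2 give

$$|\nu_j|(J)\lesssim\frac{D(B)}{Mw^{k-j}}.$$

Together with the bounds on the $R_j$ and the inequality $w\le1$, this proves the lemma. ∎

The following alternative is the main step of the paper.

**Lemma 3.3.** *For each $i$, at least one of the following statements holds:*

(a) $\Phi_i-\Phi_{i-1}\ge\frac12D_i$;

(b) $D_i+|\Phi_{i-1}|+|\Phi_i|\le c_2$.

**Proof.** If $D_i\ge4c_1^2m_i^2$, then (a) follows from (3.3). We therefore assume that

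$$D_i<4c_1^2m_i^2,\tag{3.5}$$

so that $m_i>0$ and $D_i\lesssim1$, and we prove (b).

*Case 1.* $M_i\ge1$. Apply Lemma 3.2 to the interior of $I_i$, with $w=M=1$.

*Case 2.* $M_i<1$. On $I_i$ we now have $f_0=f$ and $g=0$. The compact set $G=\{t\in\bar I_i\mid |f(t)|\ge m_i/2\}$ satisfies

$$\int_Gf^2\ge\tfrac34m_i^2.$$

For $t\in G$, consider the intervals $B=(t-\rho,t+\rho)\cap\bar I_i$. The difference $\sup_B|f|-|B|^s$ is continuous in $\rho$. It is positive for small $\rho$ and negative for $\rho\ge1$. Hence $t$ has a neighborhood $B$ in $\bar I_i$ with

$$\sup_B|f|=|B|^s\ge m_i/2.\tag{3.6}$$

Choose a minimal finite cover of $G$ by such intervals. No point lies in more than two of them. We now discard their endpoints. By (3.5) and (3.6),

$$\sum D(B)\le2D_i\lesssim m_i^2\lesssim\int_Gf^2\le\sum|B|^{2s+1}.$$

One of the intervals, of length $w$ say, therefore satisfies $D(B)\lesssim w^{2s+1}$. For this interval,

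$$D_i^{1/2}\lesssim w^s,\qquad\int_B|e|\le\big(wD(B)\big)^{1/2}\lesssim w^{s+1},\qquad\int_B|f|\le w^{s+1}.$$

Lemma 3.2, with $M=w^s$, gives

$$|\Phi_{i-1}|+|\Phi_i|\lesssim1+w^{2s+1-k}.$$

The right side is at most $2$, by (3.1). ∎

In particular, the flux obeys the maximum principle

$$\Phi_i\ge\min\{\Phi_{i-1},-c_2\},\qquad\Phi_{i-1}\le\max\{\Phi_i,c_2\}.\tag{3.7}$$

## 4. Uniform Error Bounds

**Theorem 4.1.** *Let $\lfloor3k/2\rfloor\le r\le2k$, let $C$ be a shape cone, and let $F\in C\cap W^{r,\infty}[a,b]$. For any sites, the best interpolant with clamped ends satisfies*

$$\|(F-\sigma)^{(l)}\|_\infty\lesssim h^{r-l}\|F^{(r)}\|_\infty\qquad(l=0,\dots,k-1).\tag{4.1}$$

*Moreover, on every subinterval $I$ of length $h$,*

$$\Big(\frac1h\int_I|(F-\sigma)^{(k)}|^2\Big)^{1/2}\lesssim h^{r-k}\|F^{(r)}\|_\infty.\tag{4.2}$$

**Proof.** Divide $[a,b]$ into $N=\max\{1,\lfloor(b-a)/(kh)\rfloor\}$ equal parts. Their length lies between $h$ and $2kh$, and every function in $V_0$ has at least $k$ zeros in the closure of each part. Rescale the variable so that the parts become the cells. Then divide $F$ by any positive upper bound for $|F^{(r)}|$. We are now in the setting of Section 3.

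Since the ends are clamped, (3.4) gives $\Phi_0=\Phi_N=0$. Induction from the left in (3.7) yields $\Phi_i\ge-c_2$, and induction from the right yields $\Phi_i\le c_2$. By Lemma 3.3,

$$\int_{I_i}e^2\le D_i\le4c_2\qquad\text{for all }i.$$

The bound on $\int_{I_i}e^2$ passes to the weak limit in Lemma 2.1. Undoing the normalization gives (4.2), and (4.1) follows from (2.3). ∎

**Corollary 4.1.** *Let $F\in W^{4,\infty}[a,b]$ be nonnegative, monotone, or convex, or have any combination of such properties on prescribed subintervals. Let $\sigma$ minimize $\int|u''|^2$ among the clamped interpolants with the same properties. Then, on every mesh,*

$$\|F-\sigma\|_\infty+h\,\|F'-\sigma'\|_\infty\le c\,h^4\|F^{(4)}\|_\infty,$$

*where $c$ is an absolute constant.*

With free ends, accuracy is lost near $a$ and $b$ even in the absence of constraints. We show that the constraints cannot carry this loss beyond a logarithmic boundary layer.

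**Theorem 4.2.** *Let $r$, $C$, and $F$ be as in Theorem 4.1, and let $\sigma$ be the best interpolant with free ends. Let $\Gamma>0$ be an upper bound for $|F^{(r)}|$, and put*

$$\kappa=\Gamma^{-1}\max_{k\le l<r}h^{l-r}\max\{|F^{(l)}(a)|,|F^{(l)}(b)|\}.$$

*Then (4.1) and (4.2) hold with $(1+\kappa)\Gamma$ in place of $\|F^{(r)}\|_\infty$. On the set of points whose distance from both ends is at least $c_3h\log(2+\kappa)$, they hold with $\Gamma$ in place of $\|F^{(r)}\|_\infty$.*

**Proof.** Normalize as before, so that the bound $\Gamma$ becomes $1$. Let $\kappa_t=\max_{l<s}|f^{(l)}(t)|$ for $t=0,N$. Then $\kappa_0,\kappa_N\lesssim\kappa$. By (3.4) and (2.3),

$$|\Phi_0|\le k\kappa_0D_1^{1/2},\qquad|\Phi_N|\le k\kappa_ND_N^{1/2}.\tag{4.3}$$

Lemma 3.3 shows that either $\Phi_1\ge-c_2$ or $\Phi_1\ge\frac12D_1-k\kappa_0D_1^{1/2}\ge-\frac12k^2\kappa_0^2$. The right end is similar. Hence (3.7) gives

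$$-\Phi_i\lesssim1+\kappa_0^2\quad(i\ge1),\qquad\Phi_i\lesssim1+\kappa_N^2\quad(i\le N-1).\tag{4.4}$$

From (4.3), (4.4), and Lemma 3.3 we obtain $D_i\lesssim1+\kappa^2$ for all $i$. This proves the first assertion.

*Claim.* There are constants $c_4,c_5$ such that $\Phi_i\ge-c_5$ whenever $i\ge R:=\lceil c_4\log(2+\kappa_0)\rceil$.

We shall choose $c_4$ first, then a threshold for $\kappa_0$, and finally $c_5\ge c_2$. Below the threshold the claim follows from (4.4). So let $\kappa_0$ be large and $R\le N$. By (3.7) it suffices to treat $i=R$.

Suppose that $\Phi_R<-c_5$. Working backward from $R$, we see that alternative (a) holds in each of the first $R$ cells. Thus

$$\Phi_1\le\dots\le\Phi_R<-c_5,\qquad D_i\le2(\Phi_i-\Phi_{i-1})\lesssim\kappa_0^2\quad(2\le i\le R).$$

Let $P$ be the Taylor polynomial of $f$ at $0$ of degree $s-1$. Its maximum modulus on $[0,R]$ is $\gtrsim\kappa_0$. By Markov's inequality, $|P|\gtrsim\kappa_0$ on a subinterval of length $\gtrsim R$. Also $|f-P|\le R^s$ on $[0,R]$, and $R^s=o(\kappa_0)$. Consequently, if the threshold is large enough, $M_i\gtrsim\kappa_0$ and $M_i\ge1$ for a fixed positive proportion of the indices $2\le i\le R$.

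For these indices, Lemma 3.2 with $w=1$ and $M=M_i$ gives

$$|\Phi_{i-1}|\le c_6(1+D_i),$$

where $c_6\ge1$ does not depend on $c_4$ or $c_5$. If $c_5\ge2c_6$, it follows that $D_i\ge|\Phi_{i-1}|/(2c_6)$, and so

$$|\Phi_i|\le\Big(1-\frac1{4c_6}\Big)|\Phi_{i-1}|.$$

Since $|\Phi_1|\lesssim\kappa_0^2$, a sufficiently large $c_4$ forces $|\Phi_R|<1$. This contradiction proves the claim.

The same argument from the right end gives $\Phi_i\le c_5$ when $N-i\ge\lceil c_4\log(2+\kappa_N)\rceil$. By Lemma 3.3, $D_i\le4c_5$ for the cells between the two layers. We finish as in Theorem 4.1. ∎

We turn to infinite interpolation. The passage from finite sections to the whole line follows [2, Theorem 5.1], but no bound on the multipliers of the sections is needed for our purpose. Shape cones in $H^k_{\rm loc}(\mathbf R)$ are defined as before.

**Theorem 4.3.** *Let the increasing sites $t_i$, $i\in\mathbf Z$, tend to $\pm\infty$, with $h=\sup(t_i-t_{i-1})<\infty$. Let $\lfloor3k/2\rfloor\le r\le2k$, and let $F$ belong to a shape cone $C$, with $F^{(k)}\in L_2(\mathbf R)$ and $F^{(r)}\in L_\infty(\mathbf R)$. Then the interpolant $\sigma\in C$ that minimizes $\|\sigma^{(k)}\|_2$ satisfies (4.1) and (4.2) on $\mathbf R$.*

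**Proof.** The minimizer exists and is unique by the projection theorem. Choose sites $a_n$ and $b_n$ within distance $h$ of $-n$ and $n$. Let $\sigma_n$ be the best interpolant on $[a_n,b_n]$ with free ends. Since the restriction of $\sigma$ is a competitor,

$$\int_{a_n}^{b_n}|\sigma_n^{(k)}|^2\le\|\sigma^{(k)}\|_2^2.$$

A subsequence therefore converges weakly in $H^k$ on every compact interval. Its limit is an interpolant in $C$ whose energy does not exceed that of $\sigma$, so it equals $\sigma$.

Fix $\Gamma>\|F^{(r)}\|_\infty$. The number $\kappa$ belonging to $[a_n,b_n]$ grows at most polynomially in $n$. Hence each compact interval eventually avoids the two boundary layers. Apply Theorem 4.2, let $n\to\infty$, and then let $\Gamma$ decrease to $\|F^{(r)}\|_\infty$. ∎

A function is orthogonal to all B-splines of order $k$ on the sites exactly when one of its $k$th primitives vanishes at every site. For the kind of problem considered in [2, Section 5] we thus obtain the following.

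**Corollary 4.2.** *Let $N_i$ be the B-splines of order $k$ on sites as in Theorem 4.3. Let $0\le f\in L_2(\mathbf R)$ have $f^{(k)}\in L_\infty(\mathbf R)$, and let $y_0$ be the element of least norm in*

$$\{y\in L_2(\mathbf R)\mid y\ge0,\ \langle y,N_i\rangle=\langle f,N_i\rangle\ (i\in\mathbf Z)\}.$$

*Then*

$$\sup_x\Big(\frac1h\int_x^{x+h}|f-y_0|^2\Big)^{1/2}\lesssim h^k\|f^{(k)}\|_\infty.$$

## 5. Less Smooth Functions

The inequality $2s+1\ge k$ was used only in the last line of the proof of Lemma 3.3. We now show that it is necessary.

**Theorem 5.1.** *Let $k\le r<\lfloor3k/2\rfloor$. For every $R>0$ there are an interval, sites, a shape cone $C$, and an infinitely differentiable $F\in C$ whose best interpolant with clamped ends satisfies*

$$\|F-\sigma\|_\infty>R\,h^r\|F^{(r)}\|_\infty.$$

*Only derivatives of orders $1,\dots,2(r-k)+2$ are constrained.*

All our constraints will require a derivative to vanish on a set, which is therefore included in both $T_j^+$ and $T_j^-$. With them we build levers that pass a displacement across the sites with very little loss. A long chain of levers then collects the effect of many small steps of $F$. The shape of a lever is given by the following spline.

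**Lemma 5.1.** *Let $d$ be odd, $3\le d<k$. There are a spline $W\in C^{d-1}(\mathbf R)$ of degree $d$ with integer knots, a number $\gamma\in(0,1)$, and a positive integer $n_0$, all depending only on $d$, such that:*

(1) *$W(1-t)=-W(t)$, $\ W(n)W(n+1)<0$ for $0\le n\le n_0$, and $W(n)=W(n+1)$ for $n>n_0$;*

(2) *$|W^{(j)}(t)|\lesssim\gamma^{|t|}$ for $1\le j\le d$;*

(3) *$W^{(j)}(n)W^{(j)}(n+1)<0$ and $|W^{(j)}(n)|\gtrsim\gamma^n$ for $1\le j\le d-1$ and $n\ge1$.*

**Proof.** For $p\ge2$, let $B_p$ be the B-spline with knots $0,1,\dots,p$, and let $\Pi_p(z)=\sum_nB_p(n)z^n$. We use two classical facts from Schoenberg [12].

- The Euler–Frobenius polynomial $\Pi_p(z)/z$ has $p-2$ simple negative zeros, and they are invariant under $z\mapsto1/z$.
- Every bounded sequence is interpolated at the integers by a unique bounded cardinal spline of odd degree $d$. Its B-spline coefficients are obtained by convolving the data with the Laurent coefficients of $1/\Pi_{d+1}$ on $|z|=1$.

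By the first fact, up to a nonzero constant factor,

$$\Pi_p(-z)=\begin{cases}z^{p/2}Q_p(z),&p\text{ even},\\ z^{(p-1)/2}(1-z)Q_p(z),&p\text{ odd},\end{cases}\qquad Q_p(z)=\prod_{\alpha\in Z_p}(1-\alpha z)(1-\alpha/z),$$

where $Z_p$ is a finite subset of $(0,1)$. Let $\gamma=\max Z_{d+1}$.

*Claim.* Every element of $Z_2\cup\dots\cup Z_d$ is smaller than $\gamma$.

Poisson summation shows that, for $y\ge0$, the number $\Pi_p(-e^{-\pi y})$ is a nonzero multiple of $\sum_{n\text{ odd}}(y+in)^{-p}$. Pairing $n$ with $-n$, we see that it vanishes exactly when

$$S_p(y)=\sum_{n=1,3,5,\dots}(n^2+y^2)^{-p/2}\operatorname{cs}_p\big(p\arctan(y/n)\big)$$

does. Here $\operatorname{cs}_p$ is the cosine for even $p$ and the sine for odd $p$.

Put $\vartheta=\pi/(2d-2)\le\pi/4$. If $p\le d$ and $0<y\le\tan\vartheta$, all terms of $S_p(y)$ are nonnegative, and those with $n\ge3$ are positive. On the other hand $S_{d+1}(0)>0$, while

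$$S_{d+1}(\tan\vartheta)\le-\cos^{d+1}\vartheta\,\sin2\vartheta+2\cdot3^{-d-1}\le-\frac{2\cdot2^{-(d+1)/2}}{d-1}+2\cdot3^{-d-1}<0.$$

Thus $S_{d+1}$ has a zero in $(0,\tan\vartheta)$, whereas $S_2,\dots,S_d$ have none there. This proves the claim.

Let $Q_1(z)=(1-\gamma z/2)(1-\gamma/(2z))$, and define on $|z|=1$

$$\beta(z)=\sum\beta_nz^n=\frac{1+z}{Q_1(z)Q_2(z)\cdots Q_d(z)}.$$

The reciprocal of $(1-\alpha z)(1-\alpha/z)$ is a positive multiple of $\sum\alpha^{|n|}z^n$. Hence $\beta_n=\beta_{1-n}>0$. By the claim, $\sum\beta_n\gamma^{-|n|}<\infty$.

Let $W_0$ be the bounded cardinal spline of degree $d$ with $W_0(n)=(-1)^n\beta_n$. For $1\le j\le d-1$, the differentiation formula for B-splines gives

$$\sum_n(-1)^nW_0^{(j)}(n)z^n=\beta(z)\,(1+z)^j\,\frac{\Pi_{d+1-j}(-z)}{\Pi_{d+1}(-z)}.$$

The factor $Q_{d+1-j}$ cancels. Up to a nonzero constant, the right side is therefore

$$(1+z)\psi(z)\quad(j\text{ even}),\qquad(1+z)(z-z^{-1})\psi(z)\quad(j\text{ odd}),$$

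where $\psi_n=\sum_m\mu_{n-m}\gamma^{|m|}$, and $\mu$ is a convolution of sequences of the forms $(\alpha^{|n|})$ and $(1,2,1)$, centered at $0$.

The sequence $\mu$ is nonnegative, even, and nonincreasing in $|n|$. Indeed, convolution preserves these properties, as one sees by decomposing into indicators of symmetric intervals. Its Fourier series is nonnegative and not identically zero, so $\mu_0>\mu_2$. Consequently, for $n\ge1$ we have $\psi_n\ge\mu_0\gamma^n$ and

$$\psi_{n-1}-\psi_{n+1}=\sum_{m\ge1}(\mu_{n-m}-\mu_{n+m})(\gamma^{m-1}-\gamma^{m+1})\ge(\mu_0-\mu_2)(\gamma^{n-1}-\gamma^{n+1}).$$

Since also $\psi_0>0$ and $\psi_{-1}=\psi_1$, the spline $W_0$ has property (3).

The Laurent coefficients of $1/\Pi_{d+1}$ are $O(\gamma^{|n|})$. Hence the bounded interpolant $U$ of any bounded sequence $(x_n)$ satisfies

$$|U^{(j)}(t)|\lesssim\gamma^{|t|}\sum_n|x_n-x_{n-1}|\,\gamma^{-|n|}\qquad(1\le j\le d).\tag{5.1}$$

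Now let $W$ be the bounded interpolant of the data

$$W(n)=(-1)^n\beta_n\quad(1\le n\le n_0),\qquad W(n)=-\varepsilon\quad(n>n_0),\qquad W(1-n)=-W(n),$$

where $n_0$ is even and $\varepsilon>0$. Property (1) follows from the data and from uniqueness, and (2) follows from (5.1). If we take $n_0$ large and then $\varepsilon$ small, the sum in (5.1) for $U=W-W_0$ is as small as we please. Thus $W$ inherits (3). ∎

A *plateau* is an interval on which the constraint $v'=0$ is imposed. A *lever* is an interval that begins and ends with a plateau, contains at least one site, and carries further constraints of the form $v^{(j)}=0$ with $j\ge1$. A *motion* of the lever is a function $v\in H^k$ that satisfies these constraints and vanishes at the sites. We denote its values on the first and last plateaus by $v_{\rm in}$ and $v_{\rm out}$.

**Lemma 5.2.** *Let $d<k$ be a positive odd integer, and let $\ell>0$ be sufficiently small, depending only on $k$. Consider the two choices of parameters*

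$$\text{(I)}\ \ (p,\rho,L)=(d,\,1,\,\log(1/\ell)),\qquad\text{(II)}\ \ (p,\rho,L)=(1,2,1).$$

*For each choice there is a lever of length $\lesssim L$, with constraints of orders at most $p+1$, such that:*

(1) *every motion satisfies* $|v_{\rm in}+v_{\rm out}/\rho|^2\lesssim L\,\ell^{2k-1}\int|v^{(k)}|^2$;

(2) *some motion has $v_{\rm in}=1$, $v_{\rm out}=-\rho$, and* $\int|v^{(k)}|^2\lesssim L\,\ell^{2p-2k+1}$.

**Proof.** If $p=1$, let $m=1$, and let $U$ be linear on $[0,1]$ with $U(0)=1$ and $U(1)=-\rho$. If $p\ge3$, choose an integer $m>n_0$ with $\gamma^m\le\ell^p$ and $m\lesssim L$, and let $U=W/W(1-m)$ on $[1-m,m]$. In both cases continue $U$ by the constant $1$ to the left and by the constant $-\rho$ to the right. Note that $|U(n)|\gtrsim1$ at all integers.

The lever is $[-m,m+1]$, with plateaus $[-m,1-m-\ell]$ and $[m+\ell,m+1]$. On each interval $J_n=[n+\ell,n+1-\ell]$, $|n|<m$, impose $v^{(p+1)}=0$. Add the following conditions.

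- If $p=1$, place a site at the zero of $U$.
- If $p\ge3$, place a site at $\frac12$, and require the even derivatives of orders $2,\dots,p-1$ to vanish there.
- If $p\ge3$ and $0<|n|<m$, require $v^{(j)}$ to vanish at one zero of $U^{(j)}$ in $J_n$, for each $j=1,\dots,p-1$. If $U(n)U(n+1)<0$, also place a site at a zero of $U$ in $J_n$.

By Lemma 5.1 these zeros exist and have distance $\gtrsim1$ from the integers. They therefore lie in $J_n$ when $\ell$ is small.

Let $v$ be a motion, and let $P_n$ be the polynomial that agrees with $v$ on $J_n$. We assert that

$$\frac{P_n(n)}{U(n)}=\frac{P_n(n+1)}{U(n+1)}\qquad(|n|<m).\tag{5.2}$$

For $p=1$ this is clear. For $p\ge3$ and $n=0$, both $P_0$ and $U$ are odd about $\frac12$. For $n\ne0$, the piece of $U$ has exact degree $p$, by Lemma 5.1(3). Subtract a multiple of it from $P_n$ to remove the leading coefficient. The conditions of orders $p-1,\dots,1$, used in this order, show that the remainder is a constant. Either $U(n)=U(n+1)$, or a site forces this constant to be zero. In both cases (5.2) follows.

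Put $P_{-m}=v_{\rm in}$ and $P_m=v_{\rm out}$. All the $P_n$ have degree less than $k$, so Taylor's formula gives

$$P_n(n)-P_{n-1}(n)=\int_{n-\ell}^{n+\ell}\frac{(n-t)^{k-1}}{(k-1)!}\,v^{(k)}(t)\,dt\qquad(1-m\le n\le m).$$

Divide by $U(n)$ and add. By (5.2), the left sides sum to $-v_{\rm out}/\rho-v_{\rm in}$. The Cauchy–Schwarz inequality now gives (1).

For (2), let $U_n$ be the polynomial piece of $U$ on $[n,n+1]$. Take $v=U$, except that on each $[n-\ell,n+\ell]$, $1-m\le n\le m$, we take

$$v=U_{n-1}+\zeta\Big(\frac{t-n+\ell}{2\ell}\Big)(U_n-U_{n-1}).$$

The difference $U_n-U_{n-1}$ is a bounded multiple of $(t-n)^p$, except at the two outermost knots when $p\ge3$. At those knots its Taylor coefficients are $\lesssim\gamma^m\le\ell^p$. In either case $|v^{(k)}|\lesssim\ell^{p-k}$ on $[n-\ell,n+\ell]$. Elsewhere $v^{(k)}=0$, and (2) follows. ∎

**Proof of Theorem 5.1.** Put $d=2(r-k)+1$. The hypothesis on $r$ says that $d\le k-1$. Let $\tau>0$ be a small constant, to be fixed below, and let $w$ be the reciprocal of a large integer. Define

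$$\ell=w^{(2k-2)/(2k-1)},\qquad L=\log(1/\ell),\qquad N=\lfloor\tau\ell^{-d}/L\rfloor,\qquad Z=\ell^{\,d-2k+1}.$$

Let $\ell_j=(4^j/Z)^{1/(2k-2)}$, and let $q$ be the largest integer with $\ell_q\le\tau$. Both $N$ and $q$ tend to infinity as $w\to0$. Moreover,

$$\sum_{j=1}^q\ell_j\lesssim\tau,\qquad\tfrac14\tau^{2k-2}Z<4^q\le\tau Z.\tag{5.3}$$

*The construction.* A *staircase* consists of $1/w$ unconstrained intervals of length $w$, each preceded and followed by a plateau of length $w$. If $u$ satisfies its constraints, Taylor's formula bounds the increment of $u$ over one such interval by $w^{k-1/2}$ times the $L_2$ norm of $u^{(k)}$ there. The total increment $\Delta u$ across the staircase therefore satisfies

$$|\Delta u|^2\le w^{2k-2}\int|u^{(k)}|^2=\ell^{2k-1}\int|u^{(k)}|^2.\tag{5.4}$$

Form $[a,b]$ by joining, from left to right:

- $N$ blocks, each a staircase followed by a lever of type (I) with parameter $\ell$;
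- $q$ levers of type (II), with parameters $\ell_1,\dots,\ell_q$;
- one unconstrained interval of length one.

The sites are $a$, $b$, and the sites of the levers. Thus $h\lesssim L$.

On each unconstrained interval of the $i$th staircase, let $F$ change by $(-1)^iw^r/\|\zeta^{(r)}\|_\infty$ along a rescaled copy of $\zeta$. Elsewhere let $F$ be locally constant. Then $F$ is smooth, it satisfies all the constraints, and $\|F^{(r)}\|_\infty=1$. Its increment across the $i$th staircase is $(-1)^i\delta$, where $\delta=w^{r-1}/\|\zeta^{(r)}\|_\infty$.

*An upper bound for the energy.* We construct a competitor $u$, starting from $u(a)=F(a)$. Keep $u$ constant on each staircase. On each lever, let $u-F$ be the appropriate multiple of the motion in Lemma 5.2(2). After the $i$th block, $u-F$ then equals $(-1)^ii\delta$. After the $j$th lever of type (II), its modulus is $2^jN\delta$. On the last interval, bring $u-F$ to zero along a copy of $\zeta$. Since $4^j\ell_j^{3-2k}=Z\ell_j$, we obtain

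$$\|\sigma^{(k)}\|_2^2\le\|u^{(k)}\|_2^2\lesssim(N\delta)^2\Big[NL\ell^{2d-2k+1}+\sum_{j=1}^q4^j\ell_j^{3-2k}+4^q\Big]\lesssim\tau Z(N\delta)^2.\tag{5.5}$$

*A lower bound for the error.* On each lever, $\sigma-F$ is a motion whose $k$th derivative is $\sigma^{(k)}$. Let $A_i$ be the value of $\sigma-F$ after the $i$th block, with $A_0=0$. Let $Y_j$ be its value after the $j$th lever of type (II), with $Y_0=A_N$. By (5.4) and Lemma 5.2(1),

$$\big|(-1)^iA_i-(-1)^{i-1}A_{i-1}-\delta\big|^2\lesssim L\ell^{2k-1}\int_{\text{block }i}|\sigma^{(k)}|^2,$$

$$\big|(-2)^{-j}Y_j-(-2)^{1-j}Y_{j-1}\big|^2\lesssim4^{-j}\ell_j^{2k-1}\int_{\text{lever }j}|\sigma^{(k)}|^2.$$

Add the increments and apply the Cauchy–Schwarz inequality. Since $4^{-j}\ell_j^{2k-1}=\ell_j/Z$, the estimates (5.3) and (5.5) give

$$\big|(-1)^N(-2)^{-q}Y_q-N\delta\big|^2\lesssim\Big[NL\ell^{2k-1}+\frac1Z\sum_{j=1}^q\ell_j\Big]\|\sigma^{(k)}\|_2^2\lesssim\tau^2(N\delta)^2.$$

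Fix $\tau$, depending only on $k$, so small that Lemma 5.2 applies to the $\ell_j$ and the last estimate implies $|Y_q|\ge2^{q-1}N\delta$. Then, for small $w$,

$$\|F-\sigma\|_\infty^2\ge Y_q^2\gtrsim ZN^2\delta^2\gtrsim\frac{\ell^{-d}w^{2r-2k}}{L^2}=\frac{w^{-1+d/(2k-1)}}{L^2}\ge\frac{w^{-1/2}}{L^2}.$$

Because $h\lesssim L\le\log(1/w)$, the ratio $\|F-\sigma\|_\infty/h^r$ tends to infinity as $w\to0$. ∎

## 6. Final Remarks

(1) The upper limit $r=2k$ cannot be raised either. Take $F(t)=t^{2k}$ and no constraints. Then $\sigma$ is a polynomial of degree less than $2k$ between consecutive sites, and Chebyshev's theorem gives $\|F-\sigma\|_\infty\ge2(h/4)^{2k}$.

(2) For $j<k$, the sign conditions may be replaced by constant bounds $u^{(j)}\ge\alpha_j^+$ on $T_j^+$ and $u^{(j)}\le\alpha_j^-$ on $T_j^-$. The lower bound in (2.2) then becomes $|F^{(j)}-\alpha_j^\pm|$ with respect to $\nu_j^\pm$. In the proof of Lemma 2.2, apply the last step to $F^{(j)}-\alpha_j^\pm$ as well as to $F^{(j)}$. The other arguments are unchanged. Thus Section 4 also covers restricted ranges and restricted slopes, with constants independent of the bounds.

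(3) The cones in Theorem 5.1 change with the mesh. The theorem therefore leaves open whether (1.2) holds below $r=\lfloor3k/2\rfloor$ for a particular fixed cone, such as that of the functions with $u^{(k)}\ge0$ on all of $[a,b]$.
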